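# Nonparametric estimation of time-varying parameters from seasonally adjusted data

Claude

*Autonomous unpublished manuscript*

**Summary**

We consider a regression with time-varying slopes in which each series is observed only after its own unknown seasonal adjustment. The target is the path of each slope relative to its time average, which must be bounded away from zero. The series are centred and have short memory, and the regressors are exogenous and stationary or periodically stationary. The filters have positive gain on a known set of frequencies, the passband. For Gaussian series the gains may be arbitrary functions of the data; for sub-Gaussian linear processes they must be smooth and bounded away from zero.

For every bounded star-shaped restriction on the paths we determine the minimax rate, up to a term $1/n$, in a loss defined by the passband. If the passband holds a fixed fraction greater than one half of the frequencies, the ordinary mean square error has the same order as with unadjusted data, up to $1/n$ and a term for end effects. For strictly seasonal paths any fixed fraction suffices, provided the passband is invariant under seasonal frequency shifts. The average slope, in contrast, cannot be estimated at the parametric rate. We also select the restriction from the data and, for smooth gains, estimate the Fourier coefficients of the path by convex programming.

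Keywords: Time-varying coefficients, Seasonal adjustment, Shape restrictions, Minimax rates, Fourier phases

## 1 Introduction

Regressions whose coefficients change with time have been part of applied econometrics for half a century (Cooley and Prescott, 1976). The linear version is

$$y_t=\sum_{j=1}^p\beta_{jt}x_{jt}+u_t,\qquad t=1,\dots,n. \tag{1}$$

Each observation brings $p$ new parameters, so the paths must be restricted. Robinson (1989) takes them to be smooth. Orbe, Ferreira and Rodríguez-Póo (2005) add qualitative information, chiefly a bound on the seasonal differences $\beta_{jt}-\beta_{j,t-s}$, and obtain the rate $n^{-4/5}$. Inference and minimax theory were developed later by Zhang and Wu (2012) and Klopp and Pensky (2015), among others. All this work assumes that the series in (1) are the ones observed.

Many economic series reach the user only after seasonal adjustment. This is done series by series, with filters that the user does not know and that are often fitted to the same data. Orbe et al. motivate their method with the remark that such data hold "little or no information" on seasonal variation in the parameters.

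Three lines of work bear on this remark. First, Sims (1974) and Wallis (1974) describe how seasonality and its removal distort regressions with constant coefficients, and Sims proposes discarding bands around the seasonal frequencies. Second, Franses (1995), del Barrio Castro and Osborn (2004) and Fok, Franses and Paap (2005) find that adjustment alters the periodicity of an autoregression without removing it. Dzikowski and Jentsch (2024) accordingly model the unadjusted series. Third, in signal processing a known periodic modulation is used to identify an unknown filter (Serpedin and Giannakis, 1998), and unknown gains are calibrated under subspace or sparsity assumptions (Li, Lee and Bresler, 2019). We know of no rate of convergence for a coefficient path estimated through unknown filters.

We ask how much adjustment costs. Write $\beta_{jt}=\kappa_j\theta_{jt}$, where $\kappa_j$ is the time average. Under the assumptions outlined in the Summary, the relative path $\theta$ loses nothing in rate, apart from a term $1/n$ and end effects, when a fixed fraction above one half of the frequencies is passed. This holds for all bounded star-shaped restrictions, including smoothness, approximate seasonality, monotonicity, bounded variation and a bounded number of breaks. For a strictly seasonal slope, the seasonal pattern can be estimated at the parametric rate, whereas $\kappa_j$ cannot.

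The proof rests on a linear identity that eliminates the filters without estimating them. For Gaussian series we apply it to the Fourier phases alone, which no positive gain can alter. That phases carry much of the content of a signal is an old observation (Oppenheim and Lim, 1981). The passage from tests to an estimator follows Le Cam (1973), Birgé (2006) and Baraud, Birgé and Sart (2017). For the role of local entropy under star-shaped constraints, see Prasadan and Neykov (2024).

Section 2 gives the assumptions, the estimator and an algorithm. Section 3 states the risk bounds, and Section 4 treats the choice of the restriction. Section 5 relates the assumptions to adjustment in practice. Proofs are in the Appendix.

## 2 The adjusted data and the estimator

We enlarge (1) slightly, letting each regressor act through an unknown distributed lag:

$$y_t=\sum_{j=1}^p\theta_{jt}z_{jt}+u_t,\qquad z_{jt}=\sum_{v\in\mathbb Z}h_{jv}x_{j,t-v}. \tag{2}$$

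Model (1) is the case $z_{jt}=\kappa_jx_{jt}$.

Let $n\ge3$ and fix a known $K\ge p+4$. The positive constants $c,C,K_1,K_2,K_3$ depend only on $K$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\theta\|_n^2=n^{-1}\sum_{t,j}\theta_{jt}^2$. The $C^2$ norm of a function on the circle is the largest supremum norm of the function and its first two derivatives.

For $k\in\mathbb Z_n$ put $\omega_k=2\pi k/n$ and $w_{0k}=n^{-1/2}\sum_ty_te^{-i\omega_kt}$. Define $w_{jk}$ in the same way from $x_j$, and let $w^a_{jk}$ be the ordinates of the adjusted series. Call a path *admissible* if $n^{-1}\sum_t\theta_{jt}=1$ for all $j$ and $\sum_j\theta_{jt}^2\le K-1$ for all $t$.

**(A.1)** (Shape) $\Theta$ is a set of admissible paths and is star-shaped: it contains the segments joining one of its points to all the others.

**(A.2)** (Process) The processes $x$ and $u$ are centred and uncorrelated with each other. The covariances of $(x_t)_{t\in\mathbb Z}$ are periodic with a known period $q\le K$ dividing $n$; $q=1$ is the stationary case. All finite covariance matrices of $x$ and of $u$ have eigenvalues at least $1/K$. Each of

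$$\sum_v(1+v^2)\sup_t\|\mathrm{Cov}(x_t,x_{t-v})\|,\quad \sum_v(1+v^2)\sup_t|\mathrm{Cov}(u_t,u_{t-v})|,\quad \sum_v(1+v^2)|h_{jv}|$$

is at most $K$.

**(A.3)** (Adjustment) A nonempty passband $\Pi\subset\mathbb Z_n\setminus\{0,n/2\}$ is known, with $\Pi=-\Pi=\Pi+n/q$. For $k\in\Pi$, the functions $h_j(\omega)=\sum_vh_{jv}e^{-i\omega v}$ satisfy $|h_j(\omega_k)|\ge1/K$, and

$$w^a_{jk}=g_{jk}(w_{jk}+e_{jk}),\qquad g_{jk}>0,\qquad |e_{jk}|\le\zeta\delta_k,\qquad j=0,\dots,p. \tag{3}$$

Here the $\delta_k$ are constants and $E\exp(\zeta^2)\le3$. The $g_{jk}$ and $e_{jk}$ are unknown and may depend on the data. Nothing is assumed about $w^a_{jk}$ for $k\notin\Pi$.

**(A.4)** One of the following holds.

- **(G)** $x$ and $u$ are jointly Gaussian.
- **(S)** All $x_{jt}$ and $u_t$ are linear combinations of one sequence of independent variables $\epsilon_m$ with mean zero, variance one and $E\exp(\epsilon_m^2/K)\le2$. Also $g_{jk}=g_j(\omega_k)$ on $\Pi$, for possibly random functions $g_j\ge1/K$ with $C^2$ norm at most $K$.

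The terms $e_{jk}$ account for end effects and deterministic components. Put $\delta^2=n^{-1}\sum_{k\in\Pi}\delta_k^2$. Let $\Delta_n=\delta^2\log^2n$ in case (G) and $\Delta_n=\delta^2$ in case (S).

Let $b_j(\nu)=n^{-1}\sum_t\theta_{jt}e^{-i\omega_\nu t}$ and $B_j=(b_j(k-l))_{k,l\in\Pi}$. The matrix $B_j$ is Hermitian with unit diagonal. It is a compression of multiplication by $\theta_j$, so $\|B_j\|\le\sqrt K$. Let $\Pi_\nu=\{k\in\Pi:k-\nu\in\Pi\}$ and $N_\nu=|\Pi_\nu|$, and define

$$d^2(\theta,\theta')=\frac1n\sum_j\|B_j-B_j'\|_F^2=\sum_{j,\nu}\frac{N_\nu}n|b_j(\nu)-b'_j(\nu)|^2\le\|\theta-\theta'\|_n^2. \tag{4}$$

Let $H(r)$ be the logarithm of the largest number of points of $\Theta$ whose mutual $d$-distances all lie in $(r,4r]$. Put

$$\varepsilon_n(\Theta,d)=\inf\{r\ge n^{-1/2}:H(r)\le nr^2\}. \tag{5}$$

To see why the path survives, take $p=q=1$ in (1), with fixed gains and regressor spectrum $f$. The covariance of $w^a_{0k}$ and $w^a_{1l}$ is then close to $g_{0k}\,b_1(k-l)\,\kappa_1f(\omega_l)g_{1l}$. The filters act on $k$ and $l$, whereas the path is indexed by $k-l$. The unknown factors only rescale rows and columns, and cross ratios would cancel them, as with the closure amplitudes of Twiss, Carter and Little (1960). However, each entry is observed once, with noise of order one, so we need a cancellation that is linear in the entries.

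**The moments.** Write $\mathrm{ph}(z)=z/|z|$, with $\mathrm{ph}(0)=1$. Let $V$ stack the $w^a_{jk}$, $k\in\Pi$, in case (S), and their phases in case (G). A subscript $x$ denotes the part with $j\ge1$. Put $P=VV_x^*$.

A nuisance parameter $\eta$ consists of functions $a_0,\dots,a_p$ and $r^{(m)}_{jj'}$ on the circle, for $1\le j,j'\le p$ and $0\le m<q$. It defines $A_j=\mathrm{diag}(a_j(\omega_k))_{k\in\Pi}$ and a block matrix $R$. Block $(j,j')$ of $R$ has entries $r^{(m)}_{jj'}(\omega_l)$ at positions $(l+mn/q,l)$ and zeros elsewhere. Let $\mathcal H$, with the supremum metric, be the set of $\eta$ such that:

- all the functions have $C^2$ norm at most $K_1$;
- $a_0$ is real, $a_0\ge1/K_1$, and $|a_j(\omega_k)|\ge1/K_1$ on $\Pi$;
- $R$ is Hermitian with eigenvalues at least $1/K_1$.

Define

$$T=[A_0B_1A_1,\dots,A_0B_pA_p],\qquad M(\theta,\eta)=\begin{bmatrix}T\\ I\end{bmatrix}R. \tag{6}$$

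In case (S) let $\psi(r)=r$. In case (G) let $\psi(r)=r\chi(|r|^2)$, where $\chi$ is smooth and nondecreasing on $[0,\infty)$, $\chi(1)=1$, and

$$\chi(t)=\tfrac\pi4\,{}_2F_1(\tfrac12,\tfrac12;2;t)\qquad\text{for }t\le r_0^2.$$

Such a $\chi$ exists because the right side increases to $1$ at $t=1$. The constants $K_1$ and $r_0<1$ depend only on $K$ and are fixed in Lemmas 1 and 2. We apply $\psi$ to matrices entrywise, and $\psi(M)$ is our model for $P$.

**The identity.** Take two pairs $(\theta,\eta)$ and $(\theta',\eta')$, and put $D_j=B_j'-B_j$. For a matrix $\mathsf E$ of the size of $M$, define

$$F_j(\mathsf E)=A_0^{-1}\big([I,-T]\,\mathsf E\,R'^{-1}\big)_jA_j'^{-1},\qquad \ell(\mathsf E)=\sum_j\mathrm{Re\,tr}\{D_j(F_j-B_j\,\mathrm{diag}\,F_j)\}, \tag{7}$$

where $(\cdot)_j$ selects the $j$-th block.

Take $\mathsf E=M'-M$. Since $[I,-T](M'-M)R'^{-1}=T'-T$, we get $F_j=\Lambda B_j'-B_jA_jA_j'^{-1}$, with $\Lambda=A_0^{-1}A_0'$. Both $B_j$ and $B'_j$ have unit diagonal, so $\mathrm{diag}\,F_j=\Lambda-A_jA_j'^{-1}$. Hence

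$$F_j-B_j\,\mathrm{diag}\,F_j=\Lambda D_j+(\Lambda B_j-B_j\Lambda).$$

The commutator is skew-Hermitian and $D_j$ is Hermitian, so the commutator contributes nothing to $\ell$. With $c_*=K_1^{-2}$,

$$\ell(M'-M)=\sum_j\mathrm{tr}(D_j\Lambda D_j)\ge c_*nd^2(\theta,\theta').$$

It remains to undo $\psi$. As a map of $\mathbb R^2$, $\psi$ has a symmetric Jacobian $\dot\psi$ with eigenvalues at least $\pi/4$. The matrix

$$S(r,r')=\Big\{\int_0^1\dot\psi(r+t(r'-r))\,dt\Big\}^{-1}$$

therefore exists and sends $\psi(r')-\psi(r)$ to $r'-r$. Let $L(\mathsf E)$ be $\ell$ applied to the matrix with entries $S(M_{ab},M'_{ab})\mathsf E_{ab}$. The real-linear functional $L=L_{\theta,\eta,\theta',\eta'}$ satisfies

$$L\{\psi(M')-\psi(M)\}\ge c_*nd^2(\theta,\theta')\qquad\text{for all }\eta,\eta'\in\mathcal H. \tag{8}$$

**The estimator.** Let $\mathcal S$ be a maximal subset of $\Theta$ with mutual $d$-distances greater than $4\varepsilon_n(\Theta,d)$. Define

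$$Q(\theta,\theta')=\inf_{\eta}\sup_{\eta'}\frac1nL_{\theta,\eta,\theta',\eta'}\{P-\psi(M(\theta,\eta))\},$$

$$\hat\theta\in\arg\min_{\theta\in\mathcal S}\max_{\theta'\in\mathcal S}\Big\{Q(\theta,\theta')-\frac{c_*}2d^2(\theta,\theta')\Big\}. \tag{9}$$

**An algorithm.** The estimator (9) is not practical to compute. In case (S), a coefficient $b_j(\nu)$ with $N_\nu\ge1$ can instead be estimated by three convex programs.

For a sequence indexed by $\Pi_\nu$ in increasing order, let

$$\|\phi\|_*=\max_m\Big\|N_\nu^{-1}\sum_{k\in\Pi_\nu,\,k\le m}\phi_k\Big\|,$$

and let $\|\phi\|_V$ be its supremum norm plus its total variation. Put $Y_k=w^a_{0k}$. Let $X_k\in\mathbb C^{pq}$ list the $w^a_{j',k+mn/q}$, for $j'\ge1$ and $0\le m<q$, with $w^a_{jk}$ first. Let $X_k^y$ be $X_k$ with its first entry replaced by $Y_k$, and let $\iota$ be the first unit vector. The constant $K_2$ is taken sufficiently large.

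1. Minimize $\|X_k^yX_k^*\alpha_k-\iota\|_*$ over sequences with $\|\alpha\|_V\le K_2$. Obtain $\alpha'$ in the same way from $X^y_{k-\nu}X_{k-\nu}^*$.
2. Form $\phi_k=Y_kX_{k-\nu}^*\alpha'_k$ and $\phi'_k=\overline{Y_{k-\nu}X_k^*\alpha_k}$.
3. Minimize $\|\phi_k-\lambda_k\phi'_k\|_*$ over real sequences with $\lambda_k\ge1/K_2$ and $\|\lambda\|_V\le K_2$.
4. Let $\hat b_j(\nu)$ be the projection of $N_\nu^{-1}\sum_k\lambda_k^{1/2}\phi'_k$ on the disc of radius $\sqrt K$.

## 3 Minimax results

All the bounds hold at each $n$, and $\Theta$ and $\Pi$ may depend on $n$.

**Theorem 1** *Under (A.1)–(A.4), for every $\theta\in\Theta$,*

$$E\,d^2(\hat\theta,\theta)\le C\{\varepsilon_n^2(\Theta,d)+\Delta_n\}.$$

*Conversely, let $\tilde\theta$ be any estimator based on the adjusted series. There are a path $\theta\in\Theta$, a Gaussian process and an adjustment satisfying (A.2)–(A.3), with $g_{jk}=1$ and $e_{jk}=0$, for which*

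$$E\,d^2(\tilde\theta,\theta)\ge c\,\varepsilon_n^2(\Theta,d)-1/n.$$

The lower bound uses the freedom in (A.2) to let the error variance change over time. Its proof also shows that two paths with $d(\theta,\theta')=0$ can produce identically distributed data.

For the comparison with unadjusted data, fix any Gaussian law and lag coefficients obeying (A.2). Let $\mathcal R_{\rm raw}(\Theta)$ be the minimax value of $E\|\tilde\theta-\theta\|_n^2$ when these are known and the raw series are observed.

**Corollary 1** *Assume (A.1)–(A.4), and suppose that $d^2(\theta,\theta')\ge\varrho\|\theta-\theta'\|_n^2$ on $\Theta$ for some $\varrho\in(0,1]$. Then*

$$\sup_{\theta\in\Theta}E\|\hat\theta-\theta\|_n^2\le\frac C\varrho\Big[\log\frac2\varrho\,\Big\{\mathcal R_{\rm raw}(\Theta)+\frac1n\Big\}+\Delta_n\Big].$$

*The condition holds in each of these cases:*

*(a) $\Theta$ is arbitrary, $|\Pi|>n/2$ and $\varrho=2|\Pi|/n-1$;*

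*(b) the paths in $\Theta$ have period $s$ dividing $n$, $\Pi+n/s=\Pi$ and $\varrho=|\Pi|/n$.*

The bound contains no term for estimating the filters, the spectra or the lag distributions.

For example, let $|\Pi|\ge0.6n$ and $\delta^2=O(1/n)$. A bound on the second derivatives of the paths gives $H(r)=O(r^{-1/2})$ (Kolmogorov and Tikhomirov, 1959), and so mean square error $O(n^{-4/5})$. A bound on their total variation gives $H(r)=O(r^{-1})$ (Birman and Solomjak, 1967), and so $O(n^{-2/3})$. The combined smoothness and seasonality restrictions of Orbe et al. are convex. Whatever gain in rate they give with raw data is therefore retained, down to $1/n+\Delta_n$.

The algorithm needs no shape restriction.

**Theorem 2** *Under (A.2), (A.3) and (S), for every admissible path and every $\nu$ with $N_\nu\ge1$,*

$$E|\hat b_j(\nu)-b_j(\nu)|^2\le C(1+n\delta^2)/N_\nu.$$

By Parseval's identity, estimating the $s-1$ harmonics in case (b) gives mean square error at most $Cs(1+n\delta^2)/|\Pi|$. The level behaves differently, even under the usual convention that filters have unit gain at frequency zero.

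**Theorem 3** *Consider model (1) with constant coefficients, under (A.2), (A.3) with $e_{jk}=0$, and both (G) and (S). Then $\kappa_1$ is not identified. If $g_j(0)=1$ is imposed for all $j$, the minimax mean square error for $\kappa_1$ is still at least $cn^{-4/5}$.*

## 4 Selection of the restriction

The degrees of smoothness and seasonality are rarely known. Let $\Theta_1,\dots,\Theta_J$ satisfy (A.1); they may correspond to a grid of bounds for each coefficient. Let $\mathcal S_m$ be the net of Section 2 for $\Theta_m$, and put $\mathcal S=\bigcup_m\mathcal S_m$. With $\varepsilon_m=\varepsilon_n(\Theta_m,d)$, define

$$\mathrm{pen}(\theta)=K_3\min\{\varepsilon_m^2+n^{-1}\log m:\theta\in\mathcal S_m\}.$$

Let $\hat\theta$ minimize over $\mathcal S$ the criterion

$$\mathcal J(\theta)=\mathrm{pen}(\theta)+\max_{\theta'\in\mathcal S}\Big\{Q(\theta,\theta')-\frac{c_*}2d^2(\theta,\theta')-\mathrm{pen}(\theta')\Big\}. \tag{10}$$

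For $J=1$ the penalty cancels and this is (9).

**Theorem 4** *Assume (A.2)–(A.4) and let $K_3$ be a sufficiently large constant. For every admissible $\theta$, whether or not it belongs to some $\Theta_m$,*

$$E\,d^2(\hat\theta,\theta)\le C\min_m\Big\{d^2(\theta,\Theta_m)+\varepsilon_m^2+\frac{\log m}n\Big\}+C\Delta_n.$$

## 5 Adjustment in practice

*Moving averages.* The linear part of X-11 is a symmetric moving average (Wallis, 1974). Consider any such filter of fixed length, with bounded weights and gain at least $1/K$ on $\Pi$. However the ends of the sample are treated, its output differs from that of the circular filter at a bounded number of dates. If these differences are uniformly sub-Gaussian, (3) holds with $\delta^2=O(1/n)$. Zeros of the gain outside $\Pi$ do no harm, since $g_j$ need agree with the gain only on $\Pi$.

*Deterministic terms.* Suppose an intercept or the regressor means add to a series a bounded sequence $\mu_t$ with $n^{-1}\sum_{t>s}(\mu_t-\mu_{t-s})^2\le\rho$. If $|1-e^{-is\omega_k}|$ is bounded away from zero on $\Pi$, Parseval's identity shows that this contributes $O(\rho+s/n)$ to $\delta^2$.

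*Heavy adjustment.* Let $s$ be even and divide $n$. Suppose all frequencies within $\tau<\pi/s$ of a multiple of $2\pi/s$ are deleted or contaminated. Then $N_\nu=0$ when $\omega_\nu$ is at least $2\pi/s-2\tau$ away from all those multiples. At the multiples themselves $N_\nu$ takes its largest value, $|\Pi|$. As the deleted bands widen, the strictly seasonal part of a slope is thus the last to be lost.

The results concern rates and not efficiency constants, and we report no numerical study. They do not cover the seasonal pattern of the intercept, lagged dependent variables, unit roots, or adjustment steps that violate (3).

## APPENDIX

We begin with five lemmas. In Lemmas 1, 2 and 4 the true path $\theta$ is admissible and (A.2)–(A.4) hold. The vector $w$ stacks the raw ordinates on $\Pi$.

**Lemma 1** *(i) The covariance matrix of $(y_t,x_t)_{1\le t\le n}$ has eigenvalues in $[c,C]$.*

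*(ii) There is a sequence $\gamma$ on $\mathbb Z_n$ with $\sum_\nu\gamma(\nu)^2\le C$ and $|Ew_{jk}\bar w_{j'l}|\le\gamma(k-l)$. Also $E|w_{jk}|^2=f_j(\omega_k)$, where $f_j\ge c$ has $C^2$ norm at most $C$.*

*(iii) Let the $g_j$ be as in (S), or let $g_j=f_j^{-1/2}$, and put $G=\mathrm{diag}(g_j(\omega_k))$. If $K_1$ is large enough, some $\eta\in\mathcal H$ satisfies $\|G\,E(ww_x^*)\,G_x-M(\theta,\eta)\|_F\le C$.*

**Proof:** By convolution, the summability in (A.2) extends to the covariances of any two of $y,x_j,z_j$. This gives the upper bound in (i). The lower bound follows from

$$\mathrm{Var}(\alpha^Ty+\alpha'^Tx)\ge\|\alpha\|^2/K+(K^{-1/2}\|\alpha'\|-C\|\alpha\|)_+^2.$$

For (ii), let $\Gamma_v(t)$ be the covariance of series $j$ at $t$ with series $j'$ at $t-v$, set to zero unless both dates are in the sample. Put $\hat\Gamma_v(\nu)=n^{-1}\sum_t\Gamma_v(t)e^{-i\omega_\nu t}$. Then

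$$Ew_{jk}\bar w_{j'l}=\sum_ve^{-i\omega_lv}\hat\Gamma_v(k-l),\qquad \|\hat\Gamma_v\|\le\sup_t|\Gamma_v(t)|.$$

Take $\gamma$ to be the sum of the $|\hat\Gamma_v|$ over $v,j,j'$. For $j=j'$, take $f_j(\omega)=\sum_ve^{-i\omega v}\hat\Gamma_v(0)$. This is the variance of the transform at $\omega$, so it is at least $c$ by (i).

For (iii), replace $\mathrm{Cov}(x_{jt},x_{j't'})$ by $\sum_{m\in\mathbb Z}\mathrm{Cov}(x_{jt},x_{j',t'+mn})$, and do likewise for $\mathrm{Cov}(z_{jt},x_{j't'})$. At most $|v|$ of the added terms have lag $v$. Each $n\times n$ matrix therefore changes by at most $C$ in Frobenius norm. The wrapped covariance matrix of $x$ still has eigenvalues at least $1/K$. To see this, apply (A.2) to a vector repeated over many periods of length $n$, divide by the number of periods and pass to the limit.

Write $\mathrm{Cov}(x_{jt},x_{j',t-v})=\sum_{m<q}\Gamma^{(m)}_{jj'}(v)e^{2\pi imt/q}$. In the Fourier basis, the wrapped block $R^\circ_{jj'}$ has entries $\sum_v\Gamma_{jj'}^{(m)}(v)e^{-i\omega_lv}$ at $(l+mn/q,l)$ and zeros elsewhere. The wrapped block for $(z_j,x_{j'})$ is $\mathrm{diag}(h_j(\omega_k))R^\circ_{jj'}$.

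Multiplication by $\theta_j$ has entries $b_j(k-l)$, and $\Pi+n/q=\Pi$. Up to an error $C$ in Frobenius norm, the block for $(y,x_{j'})$ on $\Pi\times\Pi$ is thus

$$\sum_jB_j\,\mathrm{diag}(h_j(\omega_k))R^\circ_{jj'}.$$

Take $a_0=g_0$, $a_j=h_j/g_j$ and $R=G_xR^\circ G_x$. •

We use the Hanson–Wright inequality in the following form. For a centred real vector $\xi$, any matrix $W$ and $t>0$,

$$\Pr\{|\xi^TW\xi-E\xi^TW\xi|>C(\|W\|_F\sqrt t+\|W\|t)\}\le2e^{-t}.$$

It holds if $\xi$ has independent sub-Gaussian coordinates (Rudelson and Vershynin, 2013). It also holds if every convex 1-Lipschitz function of $\xi$ is sub-Gaussian about its mean (Adamczak, 2015, Theorem 2.3). In both cases the constant depends only on the sub-Gaussian constant.

**Lemma 2** *Let $U=w$ in case (S) and $U=(\mathrm{ph}\,w_{jk})$ in case (G). Then $\|EUU^*\|\le C$, and for all $W$ and $t>0$,*

$$\Pr\{|U^*WU-EU^*WU|>C(\|W\|_F\sqrt t+\|W\|t)\}\le4e^{-t}. \tag{11}$$

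*In case (G), some $\eta\in\mathcal H$ satisfies $\|EUU_x^*-\psi(M(\theta,\eta))\|_F\le C$.*

**Proof:** In case (S), $U$ is the image of $(\epsilon_m)$ under an operator of norm at most $C$, by Lemma 1(i). Apply the Hanson–Wright inequality to the real and imaginary parts, truncating the sequence and passing to the limit if it is infinite.

In case (G), let $\xi$ collect $\sqrt2\,\mathrm{Re}\,w_{jk}$ and $\sqrt2\,\mathrm{Im}\,w_{jk}$ for $k\in\Pi$ with $0<k<n/2$. These are orthonormal combinations of the data, so $\mathrm{Cov}(\xi)$ has eigenvalues in $[c,C]$. We can write $\xi=\mu+\sqrt c\,\xi'$, with $\mu$ centred Gaussian and $\xi'$ an independent standard normal vector.

Let $F$ be a convex 1-Lipschitz function of the phases at these frequencies. Given $\mu$, the phases are independent points of the unit disc. The convex distance inequality (Talagrand, 1995, Theorem 4.1.1) then gives $\log E_\mu e^{t(F-E_\mu F)}\le Ct^2$ for all real $t$. By the variational formula for the Kullback–Leibler divergence,

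$$t(E_{\mu'}F-E_\mu F)\le Ct^2+\|\mu-\mu'\|^2/(2c).$$

Optimizing over $t$ shows that $\mu\mapsto E_\mu F$ is $C$-Lipschitz. Gaussian concentration for $\mu$ now gives $\log Ee^{t(F-EF)}\le Ct^2$. The phases are centred by symmetry, and those at negative frequencies are their conjugates. Adamczak's theorem gives (11), and linear $F$ gives $\|EUU^*\|\le C$.

For the mean, let $Z,Z'$ be $w_{jk},w_{j'l}$ scaled to unit variance, with $(j',l)\ne(j,\pm k)$. Their law is determined by

$$r=EZ\bar Z',\qquad\tilde r=EZZ',\qquad\varpi=(EZ^2,EZ'^2).$$

These parameters lie in a compact convex set $\mathcal C$, defined by requiring the real $4\times4$ covariance matrix to have eigenvalues at least $c$. In particular $|r|\le r_0$ for some $r_0<1$.

Put $\Phi(r,\tilde r,\varpi)=E\,\mathrm{ph}(Z)\overline{\mathrm{ph}(Z')}$. Differentiating the Gaussian density shows that $\Phi$ is smooth near $\mathcal C$. With a cutoff we extend it from $\mathcal C$ to a function with bounded second derivatives everywhere.

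Replacing $(Z,Z')$ by $(iZ,iZ')$, $(iZ,-iZ')$ or $(Z,-Z')$ preserves $\mathcal C$ and changes the signs of two of the three parameters. By convexity, $\mathcal C$ contains $(r,0,0)$, $(0,\tilde r,0)$ and $(0,0,\varpi)$. The last two replacements change the sign of $\Phi$, so $\Phi(0,\tilde r,0)=\Phi(0,0,\varpi)=0$. Also $\Phi(r,0,0)=\psi(r)$, which is the classical formula for the phases of a circular Gaussian pair (Reed, 1959). Bounding the mixed differences by second derivatives gives

$$|\Phi(r,\tilde r,\varpi)-\psi(r)|\le C\{|r||\tilde r|+(|r|+|\tilde r|)\|\varpi\|\}.$$

By Lemma 1(ii), $|r|\le C\gamma(k-l)$, $|\tilde r|\le C\gamma(k+l)$ and $\|\varpi\|\le C\{\gamma(2k)+\gamma(2l)\}$. The maps $(k,l)\mapsto(k-l,k+l)$ and $k\mapsto2k$ are at most two-to-one. Hence the squared errors sum to at most $C$.

If $(j',l)=(j,k)$, the error is zero because $\psi(1)=1$. If $(j',l)=(j,-k)$, both $E\,\mathrm{ph}(Z)^2$ and $\psi(EZ^2)$ are smooth functions of $EZ^2$ vanishing at zero, so the error is at most $C\gamma(2k)$.

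Thus $EUU^*$ is within $C$, in Frobenius norm, of $\psi$ applied to the correlation matrix of $w$. Since $\psi$ is Lipschitz on bounded sets, Lemma 1(iii) with $g_j=f_j^{-1/2}$ finishes the proof. •

**Lemma 3** *Fix admissible $\theta,\theta'$ and put $\sigma=\sqrt n\,d(\theta,\theta')$. Then $L(\mathsf E)=\mathrm{Re\,tr}(W^*\mathsf E)$ with $\|W\|_F\le C\sigma$ and $\|W\|\le C$. As a function of $(\eta,\eta')$, $W$ is Lipschitz in these two norms with constants $C\sigma$ and $C$. Moreover $\|\psi(M(\theta,\eta))-\psi(M(\theta',\eta))\|_F\le C\sigma$.*

**Proof:** The $j$-th term of $\ell$ equals $\mathrm{Re\,tr}[\{D_j-\mathrm{diag}(D_jB_j)\}F_j]$. The matrix in braces does not involve $\eta$ or $\eta'$. It has Frobenius norm at most $C\sigma$ and operator norm at most $C$. Every other factor in (7), and also $M$ and $M'$, is bounded and Lipschitz in operator norm. So the matrix $W^\circ$ representing $\ell$ has the stated properties.

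Since $S$ is symmetric, $W_{ab}=S(M_{ab},M'_{ab})W^\circ_{ab}$. The Frobenius bounds follow because $S$ is smooth and the entries of $M$ and $M'$ are bounded and Lipschitz.

For the operator norm, suppose $|\mathsf E_{ab}|\le(|\mathsf F_{ab}|+|\mathsf F'_{ab}|)|\mathsf G_{ab}|$. By Cauchy–Schwarz, every absolute row and column sum of $\mathsf E$ is at most $(\|\mathsf F\|+\|\mathsf F'\|)\|\mathsf G\|$. By Schur's test, so is $\|\mathsf E\|$.

Now $S(0,0)$ is a multiple of the identity, and $\|S(r,r')-S(0,0)\|\le C(|r|+|r'|)$. Entrywise application of $S(M_{ab},M'_{ab})$ therefore increases operator norms by at most a factor $C$. The same test bounds the effect of a change of $(\eta,\eta')$ on $S$, with $\mathsf F,\mathsf F'$ the changes in $M,M'$.

The last claim follows from (4) and (6). •

**Lemma 4** *There are a random $\eta_0\in\mathcal H$ and a random vector $v$, with $E\|v\|^2\le C(1+n\Delta_n)$, such that the following holds. Fix admissible $\theta^0,\theta'$ and $t>0$. With probability at least $1-Ce^{-t}$, all the functionals $L_{\theta^0,\eta,\theta',\eta'}$ and $L_{\theta',\eta,\theta^0,\eta'}$ satisfy*

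$$|L\{P-\psi(M(\theta^0,\eta_0))\}|\le\frac{c_*}8nd^2(\theta^0,\theta')+C_1\{1+t+nd^2(\theta,\theta^0)+\|v\|^2\},$$

*where $C_1$ depends only on $K$.*

**Proof:** Write $V=GU+v$, where $G$ is the matrix of gains in case (S) and $G=I$ in case (G). In case (S), $\|v\|^2\le C\zeta^2n\delta^2$. In case (G), $|v_{jk}|\le2\min(1,\zeta\delta_k/|w_{jk}|)$. The density of $w_{jk}$ is bounded, so for $a\ge0$,

$$E\min(1,a/|w_{jk}|^2)=\int_0^1\Pr(|w_{jk}|^2<a/t)\,dt\le1/n+Ca\log n.$$

Use this with $a=\delta_k^2\log n$, together with $\Pr(\zeta^2>\log n)\le3/n$, to bound $E\|v\|^2$.

Take $\eta_0$ from Lemma 1(iii) in case (S) and from Lemma 2 in case (G). Then $P-\psi(M(\theta^0,\eta_0))$ equals

$$G(UU_x^*-EUU_x^*)G_x+\{G(EUU_x^*)G_x-\psi(M(\theta^0,\eta_0))\}+\{P-GUU_x^*G_x\}.$$

Put $\sigma=\sqrt n\,d(\theta^0,\theta')$. By Lemmas 1–3, the second term contributes at most $C\sigma\{1+\sqrt n\,d(\theta,\theta^0)\}$.

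The first term contributes a centred quadratic form in $U$, indexed by $(\eta,\eta')$ and, in case (S), by the gain functions. We bound it uniformly over this index set, which allows the gains to depend on the data. The set has $2^{-m}$-nets of size $\exp(C2^{m/2})$ (Kolmogorov and Tikhomirov, 1959). Apply (11) to the points of the coarsest net and to the links between successive nets. At level $m$, replace $t$ by $t+C'2^{m/2}$ with $C'$ large. By Lemma 3, outside an event of probability $Ce^{-t}$ the supremum is at most

$$C\sum_{m\ge0}2^{-m}\{\sigma(t+C'2^{m/2})^{1/2}+t+C'2^{m/2}\}\le C(\sigma\sqrt{1+t}+1+t).$$

The same argument applies to the quadratic forms $\|W^*GU\|^2$ and $\|WG_xU_x\|^2$, whose means at each fixed index are at most $C\sigma^2$. They are therefore uniformly at most $C(\sigma^2+1+t)$, outside another such event. The third term then contributes at most

$$\|v\|(\|W^*GU\|+\|WG_xU_x\|)+C\|v\|^2\le C\|v\|(\sigma+\sqrt{1+t}+\|v\|).$$

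Add the three bounds and apply Young's inequality. •

**Lemma 5** *Let $\Theta$ satisfy (A.1) and write $\varepsilon=\varepsilon_n(\Theta,d)$. The following hold, also with $\|\cdot\|_n$ in place of $d$.*

*(i) $H$ is nonincreasing and $H(2\varepsilon)\le4n\varepsilon^2$.*

*(ii) For integers $m\ge0$, a subset of $\Theta$ with mutual distances in $(r,2^mr]$ has at most $\exp\{mH(r/2)\}$ points.*

*(iii) If laws indexed by $\Theta$ have Kullback–Leibler divergences at most $Cnd^2$, the minimax risk for $d^2$ is at least $c\varepsilon^2-1/n$.*

**Proof:** Contracting a configuration towards the centre of the star shows that $H$ is nonincreasing, and (5) then gives (i).

A subset of $\Theta$ of diameter at most $4\rho$ is covered by $e^{H(\rho)}$ balls of radius $\rho$, centred at a maximal separated subset. It thus splits into that many pieces of diameter at most $2\rho$. Doing this $m$ times gives (ii).

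Part (iii) is trivial if $\varepsilon=n^{-1/2}$. Otherwise $H(r)\ge n\varepsilon^2\ge1$ for all $r<\varepsilon$. Take $r=c\varepsilon$ with $c$ so small that the divergences within a configuration attaining $H(r)$ are at most $n\varepsilon^2/4$. By Fano's inequality, any estimator errs by at least $r/2$ at some point of the configuration with probability at least $3/4-\log2>0$. •

**Proof of Theorem 4:** Fix $\theta^0\in\mathcal S$. Let $n\xi(\theta')$ be the supremum of the left side in Lemma 4. Choosing $\eta=\eta_0$ in the definition of $Q$ gives the first inequality below. Choosing $\eta'=\eta_0$ and using (8) gives the second:

$$Q(\theta^0,\theta')\le\xi(\theta'),\qquad Q(\theta',\theta^0)\ge c_*d^2(\theta^0,\theta')-\xi(\theta').$$

Put

$$\Xi=\max_{\theta'\in\mathcal S}\Big\{\xi(\theta')-\frac{c_*}4d^2(\theta^0,\theta')-\mathrm{pen}(\theta')\Big\}.$$

Then $\mathcal J(\theta^0)\le\mathrm{pen}(\theta^0)+\Xi$. Taking $\theta'=\theta^0$ in (10) gives $\mathcal J(\hat\theta)\ge\frac{c_*}4d^2(\hat\theta,\theta^0)-\Xi-\mathrm{pen}(\theta^0)$. Hence

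$$\frac{c_*}4d^2(\hat\theta,\theta^0)\le2\Xi+2\,\mathrm{pen}(\theta^0). \tag{12}$$

Let $c_0=\min(c_*/8,1)/C_1$. By Lemma 5, at most $\exp(4kn\varepsilon_m^2)$ points of $\mathcal S_m$ lie within $2^{k+1}\varepsilon_m$ of $\theta^0$. Since $n\varepsilon_m^2\ge1$,

$$\sum_{\theta'\in\mathcal S_m}e^{-c_0nd^2(\theta^0,\theta')}\le1+\sum_{k\ge1}e^{n\varepsilon_m^2(4k-c_04^k)}\le e^{Cn\varepsilon_m^2}.$$

For $K_3$ large it follows that

$$\sum_{\theta'\in\mathcal S}e^{-c_0n\{d^2(\theta^0,\theta')+\mathrm{pen}(\theta')\}}\le\sum_mm^{-2}\le2.$$

Apply Lemma 4 to each $\theta'$, with $t$ replaced by $t+c_0n\{d^2(\theta^0,\theta')+\mathrm{pen}(\theta')\}$. With probability at least $1-Ce^{-t}$,

$$n\Xi\le C_1\{1+t+nd^2(\theta,\theta^0)+\|v\|^2\}.$$

Integration gives $E\Xi\le C\{1/n+d^2(\theta,\theta^0)+\Delta_n\}$. For each $m$ we may choose $\theta^0\in\mathcal S_m$ with $d(\theta,\theta^0)\le d(\theta,\Theta_m)+4\varepsilon_m$. The theorem follows from (12) and the triangle inequality. •

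**Proof of Theorem 1:** The upper bound is Theorem 4 with $J=1$.

For the lower bound, let $x$ be standard Gaussian white noise and $z=x$. Let the $u_t$ be independent of each other and of $x$, and normal with variances $K-\sum_j\theta_{jt}^2\in[1,K]$. Then

$$\mathrm{Cov}(y)=KI,\qquad\mathrm{Cov}(x)=I,\qquad\mathrm{Cov}(y,x_j)=\mathrm{diag}(\theta_j).$$

Let the adjustment project every series on the frequencies in $\Pi$. On that subspace the covariance matrices have eigenvalues in $[c,C]$. For two paths, their difference has squared Frobenius norm $2nd^2(\theta,\theta')$. The Gaussian laws therefore have divergence at most $Cnd^2(\theta,\theta')$, and Lemma 5(iii) applies. •

**Proof of Corollary 1:** Let $H_0$ and $\varepsilon_0$ be the entropy and the radius (5) for $\|\cdot\|_n$. Conditioning on the whole process $x$ bounds the raw-data divergence by $Cn\|\theta-\theta'\|_n^2$. By Lemma 5(iii), $\varepsilon_0^2\le C\{\mathcal R_{\rm raw}(\Theta)+1/n\}$.

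A set with $d$-distances in $(r,4r]$ has $\|\cdot\|_n$-distances in $(r,2^mr]$, where $m=\lceil\log_2(4/\sqrt\varrho)\rceil$. So $H(r)\le mH_0(r/2)$. At $r=4\sqrt m\,\varepsilon_0$ this is at most $4mn\varepsilon_0^2\le nr^2$. Hence $\varepsilon_n^2(\Theta,d)\le16m\varepsilon_0^2$, and Theorem 1 gives the bound.

For (a), use $N_\nu\ge2|\Pi|-n$. For (b), $b_j(\nu)$ vanishes unless $\nu$ is a multiple of $n/s$, and there $N_\nu=|\Pi|$. •

**Proof of Theorem 2:** Summation by parts gives $\|\alpha\phi\|_*\le C\|\alpha\|_V\|\phi\|_*$ for termwise products, in either order. Take $\eta_0$ as in Lemma 4. The algorithm uses a bounded number of sequences of entries of $P$, indexed by $k\in\Pi_\nu$. Let $\xi$ be the largest $\|\cdot\|_*$ norm of the corresponding sequences of entries of $P-M(\theta,\eta_0)$. Because of the projection in step 4, we may assume $n\delta^2\le N_\nu$.

To bound $\xi$, use the three-term decomposition in Lemma 4 with $\theta^0=\theta$.

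In the first term the gains have bounded variation and can be removed. By (11), a sum of $m$ consecutive centred products has $L^4$ norm at most $C\sqrt m$. Every partial sum uses at most one dyadic block of each length. The maximal partial sum therefore has $L^4$ norm at most

$$C\sum_{l\ge0}2^{l/4}(N_\nu/2^l)^{1/2}\le C\sqrt{N_\nu}.$$

By Cauchy–Schwarz, the second term contributes at most $CN_\nu^{-1/2}$ to $\xi$. The third contributes at most $C\{(n\delta^2/N_\nu)^{1/2}+n\delta^2/N_\nu\}$ in $L^2$. Hence $E\xi^2\le C(1+n\delta^2)/N_\nu$.

Write $\phi\approx\phi'$ if $\|\phi-\phi'\|_*\le C\xi$. This relation is preserved under multiplication by sequences with $\|\cdot\|_V\le C$. Let $R_k$ be the principal submatrix of $R$ belonging to $X_k$. Let $t_{lk}$ be the part of row $l$ of $T$ in the same columns. Its first entry is $a_0(\omega_l)b_j(l-k)a_j(\omega_k)$. By (6),

$$X_k^yX_k^*\approx J_kR_k,\qquad Y_{k-\nu}X_k^*\approx t_{k-\nu,k}R_k,$$

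where $J_k$ is the identity matrix with its first row replaced by $t_{kk}$. The sequences $J_k$, $R_k$, their inverses and $t_{k-\nu,k}$ all have $\|\cdot\|_V\le C$. Also $J_k^{-1}\iota=\iota/m_k$, where $m_k=a_0(\omega_k)a_j(\omega_k)$.

For $K_2$ large, the sequence $R_k^{-1}\iota/m_k$ is feasible in step 1 and has objective at most $C\xi$. The minimizer thus satisfies $J_kR_k\alpha_k\approx\iota$, so $R_k\alpha_k\approx\iota/m_k$. Put $b=b_j(\nu)$ and $r_k=a_0(\omega_k)/a_0(\omega_{k-\nu})$. We obtain $\phi'\approx b/r$. Exchanging the roles of $k$ and $k-\nu$ gives $\phi\approx br$.

The sequence $r^2$ is feasible in step 3 and has objective at most $C\xi$. The minimizer therefore satisfies $\lambda b/r-br\approx0$. Dividing by $\sqrt\lambda+r$ gives $b\sqrt\lambda/r\approx b$, and so $\sqrt\lambda\,\phi'\approx b$. Averaging over $\Pi_\nu$ yields $|\hat b_j(\nu)-b|\le C\xi$. •

**Proof of Theorem 3:** Under the first hypothesis, let $x$ and $u$ be independent standard Gaussian white noises, with all $\kappa_j=1$ and $g_j=1$. Under the second, multiply $u$ and all $\kappa_j$ by $1+\tau$, and take

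$$g_0(\omega)=\frac{1+\tau\varphi(n^{1/5}\omega)}{1+\tau},\qquad|\omega|\le\pi.$$

In both cases set the ordinates outside $\Pi$ to zero. With $\varphi=0$ and $\tau=1$ the two laws coincide, which proves the first claim.

Now let $\varphi$ be smooth, even and supported in $[-1,1]$, with $0\le\varphi\le1=\varphi(0)$. Take $\tau=cn^{-2/5}$ with $c$ small. Then $g_0$ satisfies (S) and $g_0(0)=1$. The ordinates at distinct positive frequencies are independent. The second hypothesis multiplies $w^a_{0k}$ by a factor in $[1,1+\tau]$ at no more than $n^{4/5}$ of them and changes nothing else. The divergence is thus at most $Cn^{4/5}\tau^2\le C$. Le Cam's two-point bound gives a risk of at least $c\tau^2$. •
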